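# A Quantitative Fundamentality Theorem for Ridge Functions

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a nonempty set, finite or infinite, of real $d\times n$ matrices, $1\le d\le n-1$, and let $\mathcal M(\Omega)$ be spanned by the continuous functions $g(Ax)$, $A\in\Omega$. Let $\kappa$ be the least degree of a nonzero homogeneous polynomial vanishing on the row spaces of these matrices. Lin and Pinkus proved that $\mathcal M(\Omega)$ is dense exactly when $\kappa=\infty$. We consider the worst $L_q$ error, on a compact set with interior, for functions of smoothness $r$ in $L_p$, where $1\le p,q\le\infty$ and $\alpha=r-n(1/p-1/q)_+>0$. If $q\le\max\{p,2\}$, this error has exact order $\kappa^{-\alpha}$, uniformly in $d$ and $\Omega$, and one function realizes this order for all $\Omega$. If $q>\max\{p,2\}$, the order is not determined by $\kappa$. In that range we find the largest possible order and, for $r\ge 3n/2$, the smallest up to a logarithmic factor, except when $n\ge3$, $p<2$ and $1/p+1/q<1$.

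## 1. Introduction

A ridge function on $\mathbb R^n$ depends on $x$ only through a linear form $a\cdot x$ or, more generally, through $Ax$, where $A$ is a real $d\times n$ matrix and $1\le d\le n-1$. Sums of such functions occur in tomography [9, 13], in the identification of probability distributions [2, 3], and in neural networks and approximation theory [6, 15].

For a nonempty set $\Omega$ of such matrices, put
$$\mathcal M(\Omega)=\operatorname{span}\{g(Ax):A\in\Omega,\ g\in C(\mathbb R^d,\mathbb R)\},$$
and let $L(\Omega)$ be the union of their row spaces. Let $\kappa(\Omega)$ be the least degree of a nonzero homogeneous polynomial vanishing on $L(\Omega)$, with $\kappa(\Omega)=\infty$ if there is none. The main theorem of Lin and Pinkus [8], due for $d=1$ to Vostrecov and Kreines [20], says that $\mathcal M(\Omega)$ is dense in $C(\mathbb R^n,\mathbb R)$, for uniform convergence on compact sets, if and only if $\kappa(\Omega)=\infty$.

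We replace this alternative by a two-sided estimate. In Section 2 we prove that, for $q\le\max\{p,2\}$, the $L_q$ distance of an $L_p$ smoothness class from $\mathcal M(\Omega)$ is comparable to a power of $\kappa(\Omega)$. Neither the constants nor the extremal function depend on $\Omega$. Section 3 contains applications. In Section 4 we show that no such equivalence holds when $q>\max\{p,2\}$, and we bound the range of orders that then occur. Section 5 applies the theorem to directions chosen freely.

The closest earlier estimates are in terms of the number $N$ of matrices. For $d=1$, Maiorov [10] found the order $N^{-r/(n-1)}$ for Sobolev classes with $p=q=2$. This was extended to $2\le q\le p$ in [5] and to $q\le p$ in [11]; see [7] for $p<q=2$. Geuchen, Salanevich, Schavemaker and Voigtlaender [4] repaired a gap in [11] and obtained $N^{-r/(n-d)}$ for all $d$ and $q\le p$. When the row spaces are $N$ distinct hyperplanes, $\kappa=N$, and these papers already give the order for the class. In general, however, a bound in terms of $N$ is sharp only for well chosen sets, and it says nothing about infinite sets, which are the real subject of [8].

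The number $\kappa$ appears in tomography through the notion of an $m$-resolving set [13, Chapter III]. Logan's planar uncertainty principle [9] is an early instance of a resolution limit that does not depend on the position of the directions. We know of no earlier lower bound that is sharp for every $\Omega$.

## 2. Main Result and Proof

Fix a compact $K\subset\mathbb R^n$ with nonempty interior, exponents $1\le p,q\le\infty$, and $r$ such that
$$\alpha=r-n(1/p-1/q)_+>0 .$$
The letters $c,C$ denote positive constants depending only on $n,p,q,r,K$, unless otherwise indicated. We write $H_k^n$ for the real homogeneous polynomials of degree $k$, $B$ for the closed unit ball, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

Choose a real radial Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $B$ and $\hat\varphi=0$ outside $2B$. Put
$$\varphi_\lambda(x)=\lambda^n\varphi(\lambda x),\qquad V_\lambda f=\varphi_\lambda*f,\qquad \Delta_0=V_1,\qquad \Delta_j=V_{2^j}-V_{2^{j-1}} .$$
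Let $\mathcal B_p^r$ consist of the real $f\in L_p(\mathbb R^n)$ with $\|\Delta_jf\|_p\le2^{-jr}$ for all $j\ge0$. This is the unit ball of the Nikol'skii space [14], which for $p=\infty$ is the Hölder–Zygmund space. Set
$$E(f,\Omega)_q=\inf_{g\in\mathcal M(\Omega)}\|f-g\|_{L_q(K)},\qquad E(\mathcal B_p^r,\Omega)_q=\sup_{f\in\mathcal B_p^r}E(f,\Omega)_q .$$
Negative powers of $\infty$ are zero.

**Theorem 2.1.** *Assume $q\le\max\{p,2\}$. There is a function $f_*\in\mathcal B_p^r$ such that, for every $d$ and every $\Omega$,*
$$c\,\kappa(\Omega)^{-\alpha}\le E(f_*,\Omega)_q\le E(\mathcal B_p^r,\Omega)_q\le C\,\kappa(\Omega)^{-\alpha}.$$
*The last inequality also holds for $q>\max\{p,2\}$.*

For $p=q=\infty$ this contains both directions of the theorem of Lin and Pinkus. The upper bound is a Jackson estimate, and the substance lies in the lower bound. We first collect some standard facts and prove two lemmas.

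If $\hat v$ is supported in $\lambda B$ and $1\le a\le b\le\infty$, Nikol'skii's inequality [14] gives $\|v\|_b\le C\lambda^{n(1/a-1/b)}\|v\|_a$. Together with Hölder's inequality on $K$, it yields
$$\|\Delta_jf\|_{L_q(K)}\le C2^{-j\alpha},\qquad f\in\mathcal B_p^r. \tag{2.1}$$
Next, if functions $f_j$, $j\ge0$, satisfy
$$\|D^{\mathbf m}f_j\|_p\le C2^{j(|\mathbf m|-r)},\qquad |\mathbf m|\le\lfloor r\rfloor+1, \tag{2.2}$$
then $\sum f_j\in C\mathcal B_p^r$. Indeed, $\|\Delta_if_j\|_p\le C2^{-jr}\min\{1,2^{(j-i)(\lfloor r\rfloor+1)}\}$.

A fixed substitution $x\mapsto x_0+tx$ preserves $\mathcal M(\Omega)$ and maps $\mathcal B_p^r$ into a multiple of itself. Since $K$ lies between two balls, in proving any one inequality we may take $K$ to be whichever fixed ball or cube is convenient.

Let $Q=[0,1]^n$. Let $\mathcal T_m\subset L_2(Q)$ be the space of real 1-periodic trigonometric polynomials of degree at most $m$ in each variable. For $1\le k\le m$ and $P\in H_k^n\setminus\{0\}$, define
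$$Y_P=\{P(D)(wt):t\in\mathcal T_{m-k}\}\subset\mathcal T_m,\qquad w(x)=\prod_{i=1}^n\sin^{2k}\pi x_i .$$
Lin and Pinkus use one annihilator of the form $P(D)\phi$. The next lemma shows that such annihilators fill most of $\mathcal T_m$ when $m/k$ is large.

**Lemma 2.2.** *The map $t\mapsto P(D)(wt)$ is injective, and $Y_P$ has codimension at most $2nk(2m+1)^{n-1}$ in $\mathcal T_m$. If $P$ vanishes on $L(\Omega)$, then $\int_Qgy=0$ for all $g\in\mathcal M(\Omega)$ and $y\in Y_P$.*

*Proof.* The function $\phi=1_Qwt$ belongs to $C^k(\mathbb R^n)$. Hence $\Psi=1_QP(D)(wt)$ equals $P(D)\phi$, and $\hat\Psi=i^kP\hat\phi$. This proves injectivity. The codimension is therefore $(2m+1)^n-(2m+1-2k)^n$, which is at most the stated number.

For $A\in\Omega$, the image of $\Psi\,dx$ under $A$ is a compactly supported measure on $\mathbb R^d$ with Fourier transform $\eta\mapsto\hat\Psi(\eta A)$. If $P$ vanishes on $L(\Omega)$, this measure is zero. ∎

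Let $\psi$ be the tensor product of $n$ copies of Meyer's wavelet [12]. It is a real Schwartz function with orthonormal integer translates, and $\hat\psi(\xi)\ne0$ only if $2\pi/3<|\xi_i|<8\pi/3$ for all $i$. With each large integer $j$ we associate
$$N=4^{jn},\qquad m=2\cdot4^j,\qquad M=\dim\mathcal T_m,\qquad k_j=\Big\lfloor\frac{4^j}{200\,n\,5^{n-1}}\Big\rfloor,$$
so that $N\le M\le5^nN$, and the $N$ functions
$$\psi_{j,\nu}(x)=\sum_{l\in\mathbb Z^n}\psi\big(4^j(x+l)-\nu\big),\qquad\nu\in\{0,\dots,4^j-1\}^n .$$
They lie in $\mathcal T_m$, and different values of $j$ involve disjoint sets of frequencies.

Define $T_jg=(N\int_Qg\psi_{j,\nu})_\nu\in\mathbb R^N$. Then $T_j\psi_{j,\nu}$ is the unit vector $e_\nu$, and $T_j$ annihilates every translate of $\psi_{i,\nu}$ for $i\ne j$. Since $\sum_\nu|\psi_{j,\nu}|\le C$ and $\int_Q|\psi_{j,\nu}|\le C/N$,
$$\|T_jg\|_{\ell_a}\le CN^{1/a}\|g\|_{L_a(Q)},\qquad1\le a\le\infty. \tag{2.3}$$
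For $P\in H_{k_j}^n\setminus\{0\}$, let $Y_P^\perp$ be the orthogonal complement of $Y_P$ in $\mathcal T_m$, and put $X_P=T_j(Y_P^\perp)$. Lemma 2.2 gives
$$\dim X_P\le N/100. \tag{2.4}$$

The second lemma finds a sign vector that works for all $P$ at once. The use of sign counting for ridge approximation goes back to Maiorov [10]. Here the parameters being counted are the coefficients of $P$ instead of the directions.

**Lemma 2.3.** *Fix $b\in\mathbb N$. For every sufficiently large $j$ there is $\mathbf s_j\in\{-1,1\}^N$ such that*
$$\|\mathbf s_j-T_ju\|_{\ell_1}\ge N/200$$
*whenever $P\in H_{k_j}^n\setminus\{0\}$, $u\in Y_P^\perp$ and $\|u\|_{L_2(Q)}\le M^b$.*

*Proof.* First fix $P$. Any set of more than $\dim X_P$ coordinates supports a relation $\sum a_\nu z_\nu=0$, valid for all $z\in X_P$, with some $a_\nu>0$. On these coordinates the set $\{\nu:z_\nu>0\}$ can never equal $\{\nu:a_\nu>0\}$. Sauer's lemma [18] says that a family of subsets of an $N$-point set which shatters no set of more than $v$ points has at most $\sum_{i\le v}\binom Ni$ members. So the number of sets $\{\nu:z_\nu>0\}$, $z\in X_P$, is at most
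$$\sum_{i\le N/100}\binom Ni\le(100e)^{N/100}\le2^{N/10}.$$
If a sign vector is within $\ell_1$ distance $N/100$ of $z$, their sets of positive coordinates differ in at most $N/100$ places. Thus at most $2^{N/5}$ sign vectors are within $N/100$ of $X_P$.

We now let $P$ vary. It has $v=\dim H_{k_j}^n\le N^{1-1/n}$ coefficients. Let $F$ be the matrix of $t\mapsto P(D)(wt)$ in fixed orthonormal bases. It is linear in $P$ and has independent columns, so the orthogonal projection onto $Y_P$ is $\Pi_P=F(F^TF)^{-1}F^T$. Each entry of $\Pi_P$ lies in $[-1,1]$ and has the form $U(P)/\det(F^TF)$. Numerator and denominator have degree at most $2M$, and the denominator is positive.

Classify the nonzero $P$ by the signs of all the polynomials
$$U(P)-\tau\det(F^TF),\qquad\tau\in M^{-b-2}\mathbb Z\cap[-1,1].$$
By Warren's theorem [21], in the form of [16], $s\ge v$ real polynomials of degree at most $\ell$ in $v$ variables take at most $(C\ell s/v)^v$ sign patterns in $\{-1,0,1\}^s$. Hence there are at most $\exp(C_bN^{1-1/n}\log N)=2^{o(N)}$ classes. Choose a representative $P'$ of each. For large $j$, some sign vector $\mathbf s_j$ is at distance more than $N/100$ from all the spaces $X_{P'}$.

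Given $P$ and $u$ as in the statement, let $P'$ represent the class of $P$. The entries of $\Pi_P$ and $\Pi_{P'}$ differ by at most $M^{-b-2}$, so
$$\|\Pi_{P'}u\|_2=\|(\Pi_{P'}-\Pi_P)u\|_2\le1/M.$$
By (2.3), $T_ju$ is within $\ell_1$ distance $C$ of $T_j(u-\Pi_{P'}u)\in X_{P'}$. Since $C\le N/200$ for large $j$, the lemma follows. ∎

*Proof of Theorem 2.1.* We begin with the upper bound, taking $K=B$. It is shown in the proof of [8, Theorem 2.1] that $H_l^n\subset\mathcal M(\Omega)$ if no nonzero member of $H_l^n$ vanishes on $L(\Omega)$. So for any positive integer $k\le\kappa(\Omega)$, the space $\mathcal M(\Omega)$ contains all polynomials of degree less than $k$.

It suffices to bound the error by $Ck^{-\alpha}$. For bounded $k$ this follows from (2.1). Otherwise let $J\ge0$ be the largest integer with $2^{J+1}\le k/(2e)$. For $f\in\mathcal B_p^r$ we have $\|V_{2^J}f\|_\infty\le Ck^n$. Taylor's formula and Bernstein's inequality give
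$$E(V_{2^J}f,\Omega)_q\le Ck^n\,\frac{2^{(J+1)k}}{k!}\le Ck^n2^{-k}. \tag{2.5}$$
By (2.1), the remainder $\sum_{j>J}\Delta_jf$ has norm at most $Ck^{-\alpha}$ in $L_q(K)$.

For the lower bound take $K=[-1,1]^n$, and fix a sufficiently large $j_0$, independent of $\Omega$. In each of two cases we define a periodic series $f$. After multiplication by a smooth cutoff equal to 1 on $K$, its terms satisfy (2.2), with $2j$ in place of $j$. A constant multiple of this product is the required $f_*$.

Suppose $\kappa=\kappa(\Omega)<\infty$, and let $j\ge j_0$ be least with $k_j\ge\kappa$. Then $4^j\le C\kappa$. Multiplying a vanishing polynomial by a power of $\xi_1$, we obtain $P\in H_{k_j}^n\setminus\{0\}$ vanishing on $L(\Omega)$. Let $S_m$ be the Fourier projection onto $\mathcal T_m$. By Lemma 2.2,
$$S_mg\in Y_P^\perp\quad\text{and}\quad T_jg=T_jS_mg\in X_P\qquad\text{for all }g\in\mathcal M(\Omega). \tag{2.6}$$

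*Case 1: $q\le p$.* Here $\alpha=r$, and it is enough to estimate the $L_1$ error. Apply Lemma 2.3 with $b=\lceil r\rceil+1$, and put
$$F_i=\sum_\nu(\mathbf s_i)_\nu\psi_{i,\nu},\qquad f=\sum_{i\ge j_0}4^{-ir}F_i .$$
The $F_i$ are uniformly bounded. Let $g\in\mathcal M(\Omega)$; we may assume $\|f-g\|_{L_1(Q)}\le1$. Then $u=4^{jr}S_mg$ satisfies
$$\|u\|_2\le4^{jr}M^{1/2}\|g\|_{L_1(Q)}\le C4^{jr}M^{1/2}\le M^b,$$
since $j_0$ is large. Lemma 2.3, (2.6) and (2.3) now give
$$N/200\le4^{jr}\|T_j(f-g)\|_{\ell_1}\le C4^{jr}N\|f-g\|_{L_1(Q)} .$$
Thus $E(f,\Omega)_1\ge c4^{-jr}\ge c\kappa^{-r}$.

*Case 2: $p<q\le2$.* Put
$$f=\sum_{i\ge j_0}4^{-i(r-n/p)}\psi_{i,0}.$$
The squared Euclidean distances of the $e_\nu$ from $X_P$ add up to $N-\dim X_P$. By (2.4), some $e_\nu$ is at distance at least $1/2$ from $X_P$ in $\ell_2$, and hence in $\ell_q$.

Let $a=4^{-j}\nu$. Then $Q-a\subset K$ and $T_j[f(\cdot-a)]=4^{-j(r-n/p)}e_\nu$. Since $\mathcal M(\Omega)$ is translation invariant, (2.3) and (2.6) give, for each $g\in\mathcal M(\Omega)$,
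$$\|f-g\|_{L_q(K)}\ge cN^{-1/q}\big\|T_j[(f-g)(\cdot-a)]\big\|_{\ell_q}\ge c\,4^{-j\alpha}\ge c\kappa^{-\alpha}.\qquad∎$$

*Remark 2.1.* For integer $r$, the estimates for the whole class also hold for the unit ball of the Sobolev space $W_p^r(\mathbb R^n)$. That ball lies in $C\mathcal B_p^r$. For the lower bound, keep only the $j$th term of the series: after the cutoff it has Sobolev norm at most $C$, and the proof is unchanged.

*Remark 2.2.* The upper bound uses only polynomials of degree less than $\kappa(\Omega)$. So for $q\le\max\{p,2\}$, the rest of $\mathcal M(\Omega)$ improves the worst error by at most a constant factor.

## 3. Consequences and Remarks

We first give quantitative forms of some density statements in [8, Section 3]. The symbol $\asymp$ means that the ratio of the two sides lies between $c$ and $C$, or that both sides vanish.

**Corollary 3.1.** *Assume $q\le\max\{p,2\}$, and write $E(\Omega)=E(\mathcal B_p^r,\Omega)_q$.*

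(a) *$E(\Omega_1\cup\dots\cup\Omega_l)\ge c\,l^{-\alpha}\min_iE(\Omega_i)$.*

(b) *If $L(\Omega)$ is a union of $l$ distinct hyperplanes, then $E(\Omega)\asymp l^{-\alpha}$.*

(c) *If $d=1$ and $\Omega=\{1\}\times U_2\times\dots\times U_n$, then $E(\Omega)\asymp(\min_i\#U_i)^{-\alpha}$.*

(d) *$E(\Omega T)\asymp E(\Omega)$, uniformly over all invertible $n\times n$ matrices $T$.*

*Proof.* Multiplying vanishing polynomials shows that $\kappa$ is subadditive under unions, which gives (a). In (b), a vanishing polynomial is divisible by each of the $l$ defining linear forms, so $\kappa=l$.

In (c), a polynomial in $n-1$ variables of degree less than every $\#U_i$ that vanishes on $U_2\times\dots\times U_n$ is zero. On the other hand, $\prod_{u\in U_i}(\xi_i-u\xi_1)$ vanishes on $L(\Omega)$ whenever $U_i$ is finite. Thus $\kappa=\min_i\#U_i$. Finally, $\kappa(\Omega T)=\kappa(\Omega)$. ∎

Powers of $\kappa$ can be replaced by much more general rates.

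**Proposition 3.2.** *Let $\varepsilon_k>0$ decrease to $\varepsilon_\infty=0$, with $\inf_k\varepsilon_{2k}/\varepsilon_k>0$. There is $f\in C(\mathbb R^n,\mathbb R)$ such that*
$$E(f,\Omega)_1\asymp E(f,\Omega)_\infty\asymp\varepsilon_{\kappa(\Omega)}$$
*for all $d$ and $\Omega$. The constants depend only on $n$, $K$ and the sequence.*

*Proof.* Take $K=[-1,1]^n$ and put $\delta_j=\varepsilon_{4^j}$. The hypothesis gives $\varepsilon_k\ge ck^{-s}$ for some $s>0$. Construct the $F_j$ as in Case 1, with $b=\lceil s\rceil+1$. Let $I$ be the set of $j\ge j_0$ with $\lfloor\log_2\delta_{j+1}\rfloor<\lfloor\log_2\delta_j\rfloor$, and put $f=\sum_{j\in I}\delta_jF_j$. For every $i$,
$$\sum_{j\in I,\ j\ge i}\delta_j\le4\delta_i .$$
In particular $f$ is continuous, and we may assume $\kappa=\kappa(\Omega)<\infty$.

Split the series where $4^j$ reaches a small constant multiple of $\kappa$. The tail is bounded by $C\varepsilon_\kappa$. As in (2.5), the initial part is approximated on any fixed ball with error at most $C2^{-\kappa}\le C\varepsilon_\kappa$.

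Conversely, let $i\ge j_0$ be least with $k_i\ge\kappa$. The first $j\ge i$ in $I$ has $\delta_j\ge\delta_i/2\ge c\varepsilon_\kappa$. The argument of Case 1, with $\delta_j$ in place of $4^{-jr}$, gives $E(f,\Omega)_1\ge c\delta_j$. ∎

Compactly supported probability measures are determined by their images under the matrices of $\Omega$ exactly when $\kappa(\Omega)=\infty$; see [2], and [3] for stability questions in that case. When $\kappa(\Omega)$ is finite, we obtain the size of the ambiguity in the Kantorovich distance $W_1$.

**Corollary 3.3.** *The supremum of $W_1(\mu_1,\mu_2)$, over probability measures on $B$ having equal images under every $A\in\Omega$, lies between $c/\kappa(\Omega)$ and $C/\kappa(\Omega)$. The constants depend only on $n$.*

*Proof.* Each such difference $\mu_1-\mu_2$ annihilates $\mathcal M(\Omega)$ and has norm at most 2. Conversely, an annihilating measure of norm 2 has total mass zero, so it is such a difference. By the Hahn–Banach and Kantorovich–Rubinstein theorems, the supremum equals $2\sup E(f,\Omega)_\infty$, taken over the 1-Lipschitz functions on $K=B$. After subtracting a constant, each of these extends to $\mathbb R^n$ with $W^1_\infty$ norm at most $C$. Apply Remark 2.1. ∎

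## 4. The Range $q>\max\{p,2\}$

Does $\kappa(\Omega)$ still determine the order in the remaining range? We show that it never does. Let primes denote conjugate exponents, and put
$$\beta=r-\max\Big\{\frac1p-\frac1q,\ n\Big(\frac1p-\frac12\Big)\Big\},\qquad
\gamma=\min\Big\{\beta,\ r-\frac1p+\frac1q-(n-2)\Big(\frac1p-\frac12\Big)\Big\}.$$
For $q>\max\{p,2\}$ we have $\alpha<\gamma\le\beta<r$ and $\gamma\ge r-n/2$. Moreover, $\gamma=\beta$ unless $n\ge3$ and $q'<p<2$.

**Theorem 4.1.** *Assume $q>\max\{p,2\}$.*

(a) *For every $d$ and $\Omega$, $E(\mathcal B_p^r,\Omega)_q\ge c\,\kappa(\Omega)^{-\beta}$.*

(b) *For every $k\ge2$ there is a finite set of vectors $\Omega$ with $\kappa(\Omega)=k$ and $E(\mathcal B_p^r,\Omega)_q\ge ck^{-\alpha}$.*

(c) *There is $\eta>0$ such that for every $k\ge2$ some finite set of vectors $\Omega$ has $\kappa(\Omega)=k$ and $E(\mathcal B_p^r,\Omega)_q\le Ck^{-\alpha-\eta}$. If $r\ge3n/2$, this set satisfies*
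$$E(\mathcal B_p^r,\Omega)_q\le Ck^{-\gamma}\log^2k .$$

The sets in (b) and (c) serve for any $d$ after zero rows are appended. We prove the three parts in order.

*Proof of* (a). If $p<2$, the bound $c\kappa^{-r+n(1/p-1/2)}$ follows from Theorem 2.1 in $L_2$. It remains to prove the bound $ck^{-r+1/p-1/q}$, where $k=\kappa(\Omega)<\infty$. We construct an annihilator concentrated near a hyperplane.

Take $K=(1+\sqrt n)B$, and let $P\in H_k^n\setminus\{0\}$ vanish on $L(\Omega)$. After normalizing $P$ and rotating, we have $|P(\xi)|\le|\xi|^k$ and $P(1,0,\dots,0)=1$. Bernstein's inequality on great circles, together with homogeneity, gives $|\nabla P(\xi)|\le2k|\xi|^{k-1}$.

Write $\xi=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and $\operatorname{sinc}s=(\sin s)/s$. Set
$$R(t,z)=t^{-k}P(t,z)\prod_i\operatorname{sinc}^k(z_i/k),\qquad m(t)=\max\{1,2k/|t|\}.$$
The inequality $\operatorname{sinc}^2s\le(1+s^2/4)^{-1}$ gives $|\xi|\,|t|^{-1}\prod_i|\operatorname{sinc}(z_i/k)|\le m(t)$. Euler's identity gives $\partial_t(t^{-k}P)=-t^{-k-1}z\cdot\nabla_zP$. Therefore
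$$|R|\le m(t)^k,\qquad|\partial_tR|\le2k|z|\,t^{-2}m(t)^{k-1}. \tag{4.1}$$

To remove the pole at $t=0$, put $s(t)=\operatorname{sinc}^2(t/(8k))$ and
$$b(t)=\sum_{i=k}^{2k}\binom{2k}i(1-s(t))^is(t)^{2k-i},\qquad a(t)=\int_1^2b(\tau t)\,d\tau .$$
The function $a$ is even, entire and of exponential type at most 1. For real $t$ we have $0\le b\le1$ and $b\le4^k(1-s)^k\le(t/(4k))^{2k}$. If $|t|\ge16k$, then $s\le1/2$, and so $b\ge1/2$ and $a\ge1/2$. Since $ta'(t)=2b(2t)-b(t)-a(t)$,
$$|a(t)|+|ta'(t)|\le Cm(t)^{-2k}.$$
With (4.1), this yields
$$|aR|\le C,\qquad|\partial_t(aR)|\le C(1+|z|)/k. \tag{4.2}$$

Fix a real even $\chi\in C_0^\infty(B)$ with $\hat\chi\ge1/2$ on $17B$, and define $\Psi$ by
$$\hat\Psi(t,z)=a(t)R(t,z)\hat\chi(t/k,z).$$
The function $aR$ is entire, of type at most 1 in each variable, and bounded on $\mathbb R^n$. By the Paley–Wiener theorem, $\Psi$ is smooth and supported in $K$. Its transform is $P$ times an entire function, so $\Psi$ annihilates $\mathcal M(\Omega)$, as in Lemma 2.2.

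By (4.2) and Plancherel's theorem, $\|(1+k|x_1|)\Psi\|_2\le Ck^{1/2}$. The Cauchy–Schwarz inequality on $K$ gives $\|\Psi\|_1\le C$, and Hölder's inequality then gives $\|\Psi\|_{q'}\le Ck^{1/q}$.

Fix a nonzero real even Schwartz function $v$ on $\mathbb R$, with $\hat v\ge0$ supported in $16\le|t|\le17$. Since $R(t,0)=1$,
$$\int v(kx_1)\Psi(x)\,dx=\frac1{2\pi k}\int\hat v(t/k)\,a(t)\,\hat\chi(t/k,0)\,dt\ge c .$$
Hence $E(v(kx_1),\Omega)_q\ge ck^{-1/q}$. By (2.2), the function $ck^{-r+1/p}v(kx_1)$ agrees on $K$ with a member of $\mathcal B_p^r$. ∎

*Proof of* (b). Take $K=[-1,1]^n$ and a fixed nonzero $\chi\in C_0^\infty(-1,1)$. We claim that, if $\lambda$ is a sufficiently large constant multiple of $k$, every univariate polynomial $y$ of degree less than $k$ satisfies
$$\|\chi(\lambda\cdot)-y\|_{L_q[-1,1]}\ge c\lambda^{-1/q}. \tag{4.3}$$
We may assume $\|y\|_q\le C\lambda^{-1/q}$. The Nikol'skii and Bernstein inequalities for the trigonometric polynomial $y(\cos s)\sin s$ give $|y'|\le Ck^{1+1/q}\|y\|_q$ on $[-1/2,1/2]$. So the oscillation of $y$ on $[-1/\lambda,1/\lambda]$ is at most $C(k/\lambda)^{1+1/q}$. As $\chi$ is at positive distance from the constants in $L_q[-1,1]$, (4.3) follows.

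Let $f(x)=\prod_i\chi(\lambda x_i)$ and, for $\delta>0$,
$$\Omega_\delta=\{1\}\times\{0,\delta,\dots,(k-1)\delta\}^{n-1}.$$
The proof of Corollary 3.1(c) shows that $\kappa(\Omega_\delta)=k$. Choose $g_\delta\in\mathcal M(\Omega_\delta)$ with $\|f-g_\delta\|_{L_q(K)}\le E(f,\Omega_\delta)_q+\delta$. Along a sequence $\delta\to0$, these functions have a weak\* limit $g\in L_q(K)$.

In the sense of distributions, $\prod_{i=0}^{k-1}(\partial_n-i\delta\partial_1)g_\delta=0$. Therefore $\partial_n^kg=0$ inside $K$, and $g$ is a polynomial of degree less than $k$ on almost every line parallel to the last axis. By (4.3) and Fubini's theorem, $\|f-g\|_{L_q(K)}\ge c\lambda^{-n/q}$. Lower semicontinuity of the norm gives $E(f,\Omega_\delta)_q\ge c\lambda^{-n/q}$ for some $\delta$. Finally, $c\lambda^{-r+n/p}f\in\mathcal B_p^r$ by (2.2). ∎

For (c) we may assume that $k$ is large and that $K=B$. Put $\Lambda=k^{r/\alpha}$, and let $\sigma$ be normalized surface measure on the unit sphere $S$. Fourier inversion in polar coordinates gives
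$$\varphi(x)=\int_Sh(\theta\cdot x)\,d\sigma(\theta),\qquad h(t)=c_n\int_{\mathbb R}\hat\varphi(s,0,\dots,0)\,|s|^{n-1}e^{ist}\,ds .$$
The function $h$ is real, bounded and Lipschitz. Also $h'\in L_1(\mathbb R)$, because its Fourier transform is Lipschitz with compact support. Let $\mathcal F\subset C(S)$ be the closed convex hull of the functions $\cos(\theta\cdot y+s)$, where $|y|\le2\Lambda$ and $0\le s\le2\pi$.

Now let $M=\dim H_k^n-1\asymp k^{n-1}$. Partition $S$ into $M$ cells of measure $1/M$ and diameter at most $C/k$, and choose $\theta_i$ uniformly in the $i$th cell, independently. Put $\mu=M^{-1}\sum_i\delta_{\theta_i}$.

This construction and the argument for (4.4) below follow Beck [1]. Estimate (4.5) is a one-sided relative of the sampling inequalities of Rudelson and Vershynin [17]. We prove it by the margin argument of [19].

**Lemma 4.2.** *With positive probability,*
$$\Big|\int h(\theta\cdot y)\,d(\mu-\sigma)(\theta)\Big|\le Ck^{-n/2}\sqrt{\log k}\qquad\text{for all }|y|\le4\Lambda, \tag{4.4}$$
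*and*
$$\int F^2d\sigma\le C\int F^2d\mu+\frac{C\log^3k}M\qquad\text{for all }F\in\mathcal F. \tag{4.5}$$

*Proof.* Fix $y$. The oscillation of $h(\theta\cdot y)$ on the $i$th cell is at most $\int_{I_i}|h'|$, where $I_i$ is the open interval between the infimum and supremum of $\theta\cdot y$ on that cell. If $s\in I_i$, the cell lies within $C/k$ of the boundary of the cap $\{\theta\cdot y>s\}$. Each $s$ thus belongs to at most $CM/k$ intervals. So the oscillations, and also their squares, have sum at most $CM/k$.

By Hoeffding's inequality, the left side of (4.4) exceeds $t$ with probability at most $2\exp(-ck^nt^2)$. Apply this on a $k^{-n}$-net of $4\Lambda B$ having at most $k^C$ points. Since $h$ is Lipschitz, (4.4) holds with probability at least $3/4$.

Next let $\varepsilon\in[1/M,1]$ be a power of 2. Every $F\in\mathcal F$ is uniformly within $\varepsilon/4$ of an average $G$ of $\lceil C\varepsilon^{-2}\log k\rceil$ cosines whose parameters $(y,s)$ lie in a fixed grid of $k^C$ points. To see this, sample from a probability measure representing $F$, apply Hoeffding's inequality on a $(c\varepsilon/\Lambda)$-net of $S$, and round the parameters.

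There are at most $\exp(C\varepsilon^{-2}\log^2k)$ sets $U=\{|G|>3\varepsilon/4\}$, and the one associated with $F$ satisfies
$$\{|F|>\varepsilon\}\subset U\subset\{|F|>\varepsilon/2\}.$$
The variable $M\mu(U)$ is a sum of independent Bernoulli variables, with mean $M\sigma(U)$. By Chernoff's inequality, $\mu(U)<\sigma(U)/2$ has probability at most $\exp(-M\sigma(U)/8)$. Take a union bound over all $\varepsilon$ and all $U$ with $M\sigma(U)\ge C'\varepsilon^{-2}\log^2k$, where $C'$ is large. With probability at least $3/4$ we obtain
$$\sigma\{|F|>\varepsilon\}\le2\mu\{|F|>\varepsilon/2\}+\frac{C'\log^2k}{\varepsilon^2M}$$
for all $F$ and $\varepsilon$. Multiplying by $\varepsilon^2$ and summing gives (4.5). ∎

Fix points with these properties. Since $M<\dim H_k^n$, the set $\{\theta_1,\dots,\theta_M\}$ has $\kappa\le k$. Adding one vector raises $\kappa$ by at most 1, and adding a suitable finite grid makes it at least $k$. We may therefore enlarge the set to a finite $\Omega$ with $\kappa(\Omega)=k$.

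**Lemma 4.3.** *Let the real function $u$ be supported in $B$, annihilate $\mathcal M(\Omega)$, and satisfy $\|u\|_{q'}\le1$. When $q=\infty$, allow $u$ to be a measure of total variation at most 1. Then, for $1\le\lambda\le\Lambda$,*
$$\|V_\lambda u\|_{p'}\le CZ\lambda^{r-\gamma},\qquad Z=(1+\lambda/k)^{n-1}\log^2k .$$

*Proof.* Put $\rho=1+\lambda/k$, and define a positive measure $\omega$ by
$$\int\phi\,d\omega=\int_S\int_{-2\lambda}^{2\lambda}\phi(s\theta)\,|s|^{n-1}\,ds\,d\mu(\theta).$$
Then $\hat u=0$ on the support of $\omega$. A cap of radius $t$ has $\mu$-measure at most $C(t+1/k)^{n-1}$. A unit ball centered at distance $l\ge2$ from the origin subtends a cap of radius $C/l$. It follows that every unit ball has $\omega$-measure at most $C\rho^{n-1}$.

Fix an even $\zeta\in C_0^\infty(4B)$ equal to 1 on $3B$. We obtain
$$\big\||\hat\zeta|*\omega\big\|_\infty\le C\rho^{n-1}. \tag{4.6}$$
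If $v\in L_2$ is supported in $B$, then $v=\zeta v$, so $|\hat v|^2\le C|\hat\zeta|*|\hat v|^2$. Hence
$$\int|\hat v|^2d\omega\le C\rho^{n-1}\|v\|_2^2. \tag{4.7}$$

We first estimate $V_\lambda u$ in $L_2$. Write $u=u_1+u_2$, where $u_1$ is the part of $u$ on which $|u|>\lambda^{1/q'}$. For $q=\infty$, take $u_1=u$. Then
$$\|u_1\|_1\le\lambda^{-1/q},\qquad\|u_2\|_2\le\lambda^{1/2-1/q}.$$
For $|s|\le2\lambda$, the real and imaginary parts of $\theta\mapsto\hat u_1(s\theta)$ belong to $\|u_1\|_1\mathcal F$. Apply (4.5) to them and integrate against $|s|^{n-1}ds$. This gives
$$\|V_\lambda u_1\|_2^2\le C\int|\hat u_1|^2d\omega+C\lambda^nM^{-1}\|u_1\|_1^2\log^3k .$$
In the integral we may replace $\hat u_1$ by $-\hat u_2$ and use (4.7). Also $\lambda^n/M\le C\lambda\rho^{n-1}$ and $\|V_\lambda u_2\|_2\le\|u_2\|_2$. Therefore
$$\|V_\lambda u\|_2\le CZ\lambda^{1/2-1/q}. \tag{4.8}$$

We next estimate $V_\lambda u$ in $L_q$. The function
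$$G(x)=\lambda^n\int h(\lambda\theta\cdot x)\,d\mu(\theta)=c_n\int\hat\varphi(\xi/\lambda)e^{i\xi\cdot x}\,d\omega(\xi)$$
and its translates belong to $\mathcal M(\Omega)$, and $G$ is even. So $G*u=0$. With $W=\zeta\cdot(\varphi_\lambda-G)$, we thus have $V_\lambda u=W*u$ on $2B$. By (4.4) and (4.6),
$$\|W\|_\infty\le C\lambda^nk^{-n/2}\sqrt{\log k}\le CZ\lambda^{n/2},\qquad\|\hat W\|_\infty\le CZ .$$
These bound convolution with $W$ from $L_1$ to $L_\infty$ and from $L_2$ to $L_2$. Outside $2B$, the rapid decay of $\varphi$ bounds the $L_q$ norm of $V_\lambda u$ by $C$. The Riesz–Thorin theorem gives
$$\|V_\lambda u\|_q\le CZ\lambda^{n(1/2-1/q)}. \tag{4.9}$$

Finally, $\|V_\lambda u\|_{q'}\le C$. If $p\ge2$, Hölder's inequality between this bound and (4.8) gives the exponent $1/p-1/q$ for $\lambda$. If $q'<p<2$, Hölder's inequality between (4.8) and (4.9) gives $1/p-1/q+(n-2)(1/p-1/2)$. If $p\le q'$, Nikol'skii's inequality and (4.9) give $n(1/p-1/2)$. In each case the exponent is $r-\gamma$. ∎

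*Proof of* (c). Let $f\in\mathcal B_p^r$, and take $J$ as in (2.5), so that $2^J\asymp k$ and the error for $V_{2^J}f$ is exponentially small. Let $j>J$ and $\lambda=2^{j+1}\le\Lambda$. Since $\Delta_jf=V_\lambda\Delta_jf$, duality and Lemma 4.3 give
$$E(\Delta_jf,\Omega)_q\le\|\Delta_jf\|_p\sup_u\|V_\lambda u\|_{p'}\le C2^{-j\gamma}(2^j/k)^{n-1}\log^2k. \tag{4.10}$$

Take $0<\tau<r/\alpha-1$. Using (4.10) when $2^{j+1}\le k^{1+\tau}$ and (2.1) otherwise, we find
$$E(f,\Omega)_q\le Ck^{-\gamma+(n-1)\tau}\log^2k+Ck^{-(1+\tau)\alpha}.$$
As $\gamma>\alpha$, a sufficiently small $\tau$ gives the first assertion.

If $r\ge3n/2$, then $\gamma\ge n$, so the bounds (4.10) sum to at most $Ck^{-\gamma}\log^2k$. The terms with $2^{j+1}>\Lambda$ contribute at most $C\Lambda^{-\alpha}=Ck^{-r}$. ∎

*Remark 4.1.* For example, let $p=2$, $q=\infty$ and $r\ge3n/2$. Every $\Omega$ satisfies
$$c\,\kappa(\Omega)^{-r+1/2}\le E(\mathcal B_2^r,\Omega)_\infty\le C\,\kappa(\Omega)^{-r+n/2},$$
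and neither exponent can be improved. When $n\ge3$ and $q'<p<2$, we have not determined the best exponent: for $r\ge3n/2$ we show only that it lies between $\gamma$ and $\beta$. We also do not know whether a logarithm is needed in (c).

## 5. Variable Directions

Let $\mathcal M_N$ be the set of all sums of $N$ continuous functions $g_i(A_ix)$, with arbitrary $d\times n$ matrices $A_i$. Lin and Pinkus showed by a separate argument that $\mathcal M_N$ is not dense [8, Theorem 5.1]. Because $f_*$ does not depend on $\Omega$, Theorem 2.1 covers this situation as well.

**Corollary 5.1.** *For each $r>0$ there is $f_*\in\mathcal B_\infty^r$ such that, for all $N\ge1$ and $1\le d\le n-1$,*
$$\inf_{g\in\mathcal M_N}\|f_*-g\|_{L_1(K)}\ge cN^{-r/(n-d)} .$$

*Proof.* Vanishing on one row space imposes at most $\binom{k+d-1}{d-1}$ linear conditions on $H_k^n$, whose dimension is $\binom{k+n-1}{n-1}$. Hence $\kappa(\Omega)\le CN^{1/(n-d)}$ whenever $\Omega$ has at most $N$ elements. Apply Theorem 2.1 with $p=\infty$ and $q=1$. ∎

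*Remark 5.1.* The exponent is the one found in [4], where the function, taken from a Sobolev ball, is chosen after $N$. The same count and Remark 2.1 recover that statement.
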